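# Sharp Gate and Cache Thresholds for Circuit Evaluation in the PCRAM Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PCRAM of Hora, Končický and Tětek is a word-RAM of word size $w$ attached to an FPGA with $G$ gates and $I$ pins. We ask what happens when a circuit narrowly fails to fit on the FPGA. Assume that $I^{1+\Omega(1)}\le G\le I^{O(1)}$ and $2\log G\le w\le I/\log G$, and fix $\varepsilon\in(0,1)$. We give a randomized construction of a synchronous circuit with $G$ gates and depth $O(\log G)$ whose evaluation with $(1-\varepsilon)G$ gates and $O(I)$ pins takes $\Omega(\min(G\log G/I,\ I/w))$ steps, even after unlimited preprocessing. For $G\le I^2/(w\log G)$, this bound is tight and is attained with only $O(I\log I)$ gates. We also show that $(1+o(1))G\log G$ bits of cache suffice to simulate any PCRAM with $O(1)$ block transfers per step, while $(1-\varepsilon)G\log G$ bits do not suffice for our circuit. The hard circuit is generated at random. Generating it in deterministic polynomial time would imply new circuit lower bounds for $\mathsf P$.

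## 1 Introduction

A circuit placed on an FPGA accepts a new input in every time-step, but the chip holds only a limited number of gates. A design may be slightly too large, or it may have to share the chip with another design. One would hope that the processor and its much larger memory can make up for the missing gates at a modest cost.

In this paper, we study this cost in the Pipelining Circuit RAM (PCRAM) of Hora, Končický and Tětek [7]. We show that losing one percent of the gates can be asymptotically as bad as losing almost all of them. The wiring of $G$ gates stores about $G\log G$ bits, and every call of the circuit can use all of them. For a suitable circuit, the bits that no longer fit on the chip must be fetched from memory again for each input, however they are encoded.

### 1.1 Previous work

Besides giving several algorithms, Hora et al. [7, Theorem 12] simulate a PCRAM in the I/O model [1] with a cache of $\Theta(G)$ words. They also argue that, when $G$ is polynomial in $I$, reducing the resources by a constant factor causes only a constant slowdown. They use this scaling principle to share the chip between circuits and in the proofs of their Theorems 1 and 12. It holds for their concrete algorithms, whose running times are not affected by our results. In the I/O model itself, Li, Li and Liu [11] recently showed that coding speeds up sorting. Our lower bounds allow arbitrary encodings.

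The closest earlier results come from two areas. In circuit complexity, Lupanov [13] matched Shannon's counting bound up to a factor $1+o(1)$. Andreev, Clementi and Rolim [3] determined the order of magnitude of the size needed to approximate the hardest functions. Lupanov and Nechiporuk showed that $\Theta(n^2/\log n)$ XOR gates suffice and are needed for a typical linear map on $n$ bits (see [8]). These lower bounds do not allow access to a large memory. For example, Lupanov's hard functions of polynomial size have $O(\log G)$ inputs, so a table lookup evaluates them.

Lower bounds against large memories are proved in the cell-probe model, by the richness method [14] or by cell sampling [18,16,10]. See [5] for matrix-vector multiplication and [9] for recent progress. Combining such bounds with the circuits for linear maps gives a threshold near $G=I^2/\log I$. Since an XOR costs several PCRAM gates, this locates the threshold only up to a constant factor.

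### 1.2 Our contributions

All results assume the parameter range in the abstract. The main technical contribution is a family of
$$2^{G\log G-O(G\log\log G)}$$
synchronous circuits of size at most $G$ and depth $O(\log G)$, almost all pairs of which have correlation $2^{-\Omega(I)}$ (Section 5.1). Up to the lower-order term in the exponent, this is the number of all circuits of size $G$. For a random member $C$ of the family, we prove the following (Sections 5.3 and 5.4).

- **Missing gates.** Let $G\le I^2/(w\log G)$. With $2I$ pins and $G-\Delta$ gates, the optimal time to evaluate $C$ is $\Theta(\Delta\log G/I)$. This holds from $\Delta=\Theta(G\log\log G/\log G)$ until only $\Theta(I\log I)$ gates remain. With all $G$ gates, the time is $O(\log G)$.
- **Sharing.** Serving two independent such circuits with $(2-\varepsilon)G$ gates and $O(I)$ pins causes a slowdown of $\Omega(\min(G/I,I/w))$. In the regime $G=\Theta(I^2)$ suggested in [7], this is $\Omega(I/w)$.
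- **Cache size.** The cache in the simulation of [7] can be reduced to $(1+o(1))G\log G$ bits (Section 4.2). For $C$, it cannot be reduced to $(1-\varepsilon)G\log G$ bits.
- **Size hierarchy.** No circuit with $(1-\varepsilon)G$ arbitrary binary gates computes $C$ with more than exponentially small advantage.

The scaling principle therefore fails if the circuits may be generated using randomness, or supplied as a parameter of the problem. We do not refute it for deterministic polynomial-time generators. Section 6 explains the obstacle.

## 2 Preliminaries

Logarithms are binary. We fix a constant $\alpha\in(0,1/2]$, write $n=I-1$ and $L=\log G$, and assume throughout that
$$I^{1+\alpha}\le G\le I^{1/\alpha},\qquad 2L\le w\le I/L,$$
and that $I$ is sufficiently large. Hidden constants may depend on $\alpha$ and on the other quantities declared to be constant.

### 2.1 Boolean circuits

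As in [7], gates are taken from $\{\wedge,\vee,\neg,\mathrm{id}\}$, fan-out is unbounded, and all gates count towards the size. A circuit is *synchronous* if it is divided into layers so that the inputs form layer 0, each gate reads only the preceding layer, and all outputs lie in the last layer. A circuit with $g$ nodes and depth $d$ can be made synchronous with $O(gd)$ gates by attaching a chain of identity gates to each node.

A *general* circuit need not be synchronous and may use any gates of arity at most two. The following lemma uses the stack encoding of Frandsen and Miltersen [6].

**Lemma 1.** *A sequence of general circuits with at most $g$ gates and $J$ I/O nodes in total can be encoded in $(g+J)(\log(g+J)+O(1))$ bits. Given the encoding, each of the circuits can be evaluated using $O(g+J+w)$ further bits.*

*Proof.* Delete the gates that reach no output. Traverse each circuit depth-first from its outputs, writing a program for a stack machine. At an input or a previously evaluated gate, write an instruction that pushes its value. At a new gate, first process its operands and then write an instruction that applies the gate to the top of the stack.

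Gates are numbered in the order of evaluation. Hence only push instructions contain a node number, which takes $\lceil\log(g+J)\rceil$ bits. Only a binary gate shrinks the stack, and it does so by one. At the end, the stack holds the outputs. There are therefore at most $g+J$ pushes in total.

The operation codes, the separators between circuits and the numbers of inputs in unary take $O(g+J)$ bits. Evaluation needs the stack, one bit per node and $O(1)$ counters. ∎

### 2.2 Small-bias generators

A random string $y\in\{0,1\}^m$ has *bias* at most $\lambda$ if $|\mathbb E(-1)^{\sigma\cdot y}|\le\lambda$ for every nonzero $\sigma\in\mathbb F_2^m$ [15]. We need a shallow implementation of the powering generator of Alon et al. [2]. The proof is in Appendix A.

**Lemma 2.** *Let $h$ be a sufficiently large power of three and let $m\le h^{O(1)}$. There is a map $Y:\{0,1\}^{4h}\to\{0,1\}^m$ whose value on a uniform seed has bias at most $2^{-h}$. It has a synchronous circuit of size $O((m+h)\log^4h)$ and depth $O(\log h)$, constructible in polynomial time.*

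## 3 Model of Computation

A PCRAM is a word-RAM with a fixed sequence of synchronous circuits, which we call its *configuration*. The total number of gates and the total number of I/O nodes (pins) of the configuration are bounded. In one step, the processor can start a circuit on a contiguous, word-aligned block of memory. The result is written to another such block after a delay equal to the depth of the circuit. Further calls can be started in the meantime.

The instruction set is fixed. Every other instruction accesses $O(1)$ words, except that we also allow the instruction of [7] that copies a block of length proportional to the number of pins.

**Problem 1 (Evaluation of a circuit $C$ with $n$ inputs and one output).**
*Input:* strings $x_1,\dots,x_q\in\{0,1\}^n$ at fixed word-aligned addresses
*Output:* the bit $C(x_1)\oplus\dots\oplus C(x_q)$

If $C$ is synchronous, has depth $d$ and fits on the chip, pipelining solves the problem in $O(q+d)$ steps. Reporting all $q$ values is no easier than reporting their XOR, up to $O(q)$ steps.

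We call a machine that is to solve Problem 1 a *host*. Its memory has $S\le w2^w$ bits and includes its program and registers. The configuration and the initial memory contents may depend on $C$ in an arbitrary way, and computing them is free. Time is counted from the arrival of the input, at which moment no circuit call is in progress.

In lower bounds, we also allow the host to use randomness, to use general circuits, and to receive their results without delay. We say that a host *predicts* $C$ in $T$ steps if, for independent uniform $x_1,\dots,x_q$, it gives the correct output within $T$ steps with probability at least
$$\tfrac12+2^{-qn/1000}.$$
A host serving several circuits receives the index of the circuit with the input.

In the *I/O model*, memory is divided into blocks, computation takes place in a cache, and only block transfers are counted. The algorithm decides which blocks to evict. Its *state* consists of the cache contents, the addresses of the cached blocks, the registers and the program. The initial state and the main memory may again depend on $C$.

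## 4 Algorithmic Results

In this section, we give the two simulations that our lower bounds will match.

### 4.1 Evaluating a circuit stored in memory

We replace the wires of the circuit by a generalized connection network [19] whose switch settings are read from memory.

**Theorem 1.** *There is a configuration with $O(I\log I)$ gates and at most $I$ pins that has the following property. Let $I\le g\le G$. Any synchronous circuit with at most $g$ gates, at most $I$ I/O nodes and depth $d$ can, after preprocessing, be evaluated in $O(gL/I+dL^2)$ steps using $O((g+dw)L)$ bits of memory.*

*Proof.* Let $\ell$ be a multiple of $w$ between $I/32$ and $I/16$. We use three circuits:

- **Copy** copies $\ell$ bits.
- **Select** chooses bit by bit between two $\ell$-bit blocks according to a third.
- **Shift** takes $2\ell$ bits and an offset smaller than $w$, and returns the $\ell$ bits starting at that offset.

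With a barrel shifter, they have $O(I\log I)$ gates, depth $O(\log I)$ and at most $10\ell$ pins in total.

A *move* on a vector $v$ of $m$ bits replaces every $v[j]$ by one of $v[j-\sigma],v[j],v[j+\sigma]$. The distance $\sigma$ is common to all positions, and the choices are given by two precomputed masks. We perform a move in a constant number of passes over the blocks of $v$. Shifts by whole words are done by addressing, the remaining shifts by Shift, and the choices by Select. Copy gathers the operands of each call into a contiguous buffer. We wait for results only between passes, so a move takes $O(m/I+\log I)$ steps.

Let $m\ge2$ be a power of two and $\varphi:[m]\to[m]$ any map. We obtain the vector $(v[\varphi(j)])_j$ by $O(\log m)$ moves. If $\varphi$ is a permutation, we use the Beneš network [4]. It realizes any permutation in $2\log m-1$ stages, each swapping disjoint pairs at a common distance.

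For a general $\varphi$, assign disjoint intervals of lengths $|\varphi^{-1}(i)|$ to the elements $i$ of its image. First permute $v[i]$ to the left end of its interval. Then, for $t=0,\dots,\log m-1$, let the positions at offsets in $[2^t,2^{t+1})$ within an interval copy from $2^t$ positions to their left. Finally, permute the copies to their destinations.

We evaluate the circuit layer by layer. For layer $i$, pad it and the preceding layer to a common power of two $m_i$, so that $\sum_i m_i=O(g)$. Two maps $\varphi$ fetch the operand vectors. A constant number of Select passes then computes all four gate functions, using the all-zero and all-one vectors, and picks the right one at each position.

The total time is $\sum_i O(L)\,(m_i/I+\log I)=O(gL/I+dL^2)$. The word-aligned masks take $\sum_i O(L)(m_i+w)$ bits, and the buffers take $O(g)$ bits. ∎

### 4.2 Simulation in the I/O model

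**Theorem 2.** *After preprocessing its configuration, a PCRAM with $G$ gates and $I$ pins can be simulated in the I/O model with blocks of $\Theta(I)$ bits, a state of $GL+O(G)$ bits and $O(1)$ transfers per step. The simulation uses $O(GI)$ additional bits of main memory.*

*Proof.* Keep the encoding from Lemma 1 and its work space in the cache. As $IL\le G$, they take $GL+O(G)$ bits. The addresses of the $O(GL/I)$ cached blocks take $O(G)$ bits, since $w\le I/L$. Store the depths of the circuits in main memory.

When a circuit is called, load its input and evaluate it in the cache. Append the result and its target address to a linked list for the step at which the result is due. The list heads and the records are kept in circular arrays of length $G+1$ in main memory. In each step, carry out the writes that are due. Each step and each record costs $O(1)$ transfers. ∎

## 5 Lower Bounds

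We first construct the hard circuits. We then show that a few memory accesses supply little of the information in their wiring, and compare the remainder with what the host can store.

For real functions on a finite set, we write $\langle F,F'\rangle=\mathbb E_x F(x)F'(x)$, where $x$ is uniform.

### 5.1 Almost orthogonal circuits

**Theorem 3.** *There are a set $\mathcal Z$, a reflexive and symmetric relation "close" on it, and synchronous circuits $(C_z)_{z\in\mathcal Z}$ with $n$ inputs and one output, such that:*

1. *Every $C_z$ has at most $G$ gates and depth $O(L)$.*
2. *$\log|\mathcal Z|\ge GL-O(G\log L)$.*
3. *Every $z$ is close to at most $2^G$ elements of $\mathcal Z$.*
4. *If $z$ and $z'$ are not close, then $|\langle(-1)^{C_z},(-1)^{C_{z'}}\rangle|\le2^{-n/180}$.*

*For uniform $z$, the circuit $C_z$ can be sampled in expected polynomial time.*

Almost all gates will lie in wide conjunctions of freely chosen signals, so that each gate accounts for nearly $L$ bits of $z$. The conjunctions serve as the entries of a band matrix. For two distant wirings, the difference of their matrices almost always has large rank.

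*Proof.* Let $r+2$ be the largest power of two not exceeding $L/\log L$. Let $h$ be the largest power of three with $12h\le n$, so that $h>n/36$. Put
$$D=\lceil L^5\rceil,\qquad N=\left\lfloor\frac{G}{(r+8)D}\right\rfloor .$$
Apply Lemma 2 to three disjoint groups of $4h$ input bits. On a uniform input, this gives independent strings
$$y\in\{0,1\}^{r\times N},\qquad u\in\{0,1\}^N,\qquad v\in\{0,1\}^{N+D},$$
each of bias at most $2^{-h}$.

A *wiring* $z\in\mathcal Z$ is a tuple of permutations $\pi_{a,b}$ of $[N]$, indexed by $a\in[D]$ and $b\in[r]$. Define
$$C_z(x)=\bigoplus_{a=1}^{D}\ \bigoplus_{j=1}^{N}\ u_j\,v_{j+a}\prod_{b=1}^r y_{b,\pi_{a,b}(j)}. \tag{1}$$
Sampling $C_z$ only requires sampling the permutations.

*Size and depth.* The three generators, padded to a common depth, have $O(rNL^4)=o(ND)$ gates. Each of the $ND$ terms is a complete binary tree of $r+1$ conjunctions.

An XOR has a synchronous circuit with five gates and depth three, given by $(\xi\vee\eta)\wedge\neg(\xi\wedge\eta)$ with one identity gate. A balanced tree of these adds up the terms with at most $6ND$ gates, passing an unpaired signal through identity gates when necessary. The total is at most $(r+8)ND\le G$, and the depth is $O(L)$.

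*Counting.* We have $|\mathcal Z|=(N!)^{rD}\ge(N/e)^{rND}$. Moreover, $rND=G(1-O(1/r))$ and $\log(N/e)=L-O(\log L)$. This proves claim 2.

For wirings $z=(\pi_{a,b})$ and $z'=(\pi'_{a,b})$, let
$$E_a=\{j:\ \pi_{a,b}(j)\ne\pi'_{a,b}(j)\text{ for some }b\}.$$
Call the wirings close if $|E_a|<N/L$ for all $a$. Given $z$, a close $z'$ is specified by the sets $E_a$ and the values of the permutations on them. The number of choices is at most
$$\big(2^N N^{rN/L}\big)^D\le2^{(r+1)ND}\le2^G.$$
This proves claim 3.

*The difference matrix.* Suppose that $z$ and $z'$ are not close, and fix $a$ with $|E_a|\ge N/L$. Over $\mathbb F_2$, we can write
$$C_z\oplus C_{z'}=u^{\mathsf T}M(y)\,v,$$
where row $j$ of $M(y)$ is supported on columns $j+1,\dots,j+D$. Its entry in column $j+a$ is
$$Z_j(y)=\prod_b y_{b,\pi_{a,b}(j)}\ \oplus\ \prod_b y_{b,\pi'_{a,b}(j)}.$$

Each bit of $y$ occurs in at most two of the expressions $Z_j$. Thus $Z_j$ shares variables with at most $2r$ others. Greedily choose a set $R\subseteq E_a$ whose indices differ pairwise by at least $D$ and whose expressions use disjoint variables. Each choice removes at most $2r+2D\le4D$ candidates, so
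$$m:=|R|\ge\frac{N}{4DL}\ge n^{1+\alpha/2}.$$
The rows indexed by $R$ have disjoint supports. Viewing the $Z_j$ as integers, we get
$$\operatorname{rank}M(y)\ge\sum_{j\in R}Z_j(y). \tag{2}$$

*The rank is large.* Let $\mu_j$ be the mean of $Z_j$ when $y$ is truly uniform. For $j\in R$, the two monomials of $Z_j$ are distinct and have degree $r$. Hence $\mu_j\ge2(2^{-r}-2^{-r-1})=2^{-r}$. Put
$$W=\frac1m\sum_{j\in R}(Z_j-\mu_j).$$
Since $2^r=n^{o(1)}$, we have $m2^{-r-1}\ge h$. By (2), rank smaller than $h$ implies $|W|\ge2^{-r-1}$.

We bound this probability by the usual moment method. Choose an even integer $\kappa$ with $h/12\le r\kappa\le h/6$. Expand $W^\kappa$ as an average of $m^\kappa$ products, each taking values in $[-1,1]$.

For uniform $y$, a product has mean zero if some index occurs in it exactly once. At most $\binom m{\kappa/2}(\kappa/2)^\kappa\le(2m\kappa)^{\kappa/2}$ products remain. The mean of $W^\kappa$ is then at most $(2\kappa/m)^{\kappa/2}$.

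Each product depends on at most $2r\kappa$ bits. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of its Fourier coefficients sum to at most $2^{r\kappa}$. Replacing uniform $y$ by the output of the generator therefore changes its mean by at most $2^{r\kappa-h}$.

We have $2\kappa/m\le n^{-\alpha/2}\le2^{-10r}$. Markov's inequality now gives
$$\Pr[\operatorname{rank}M(y)<h]\le2^{(r+1)\kappa}\big(2^{-5r\kappa}+2^{r\kappa-h}\big)\le2^{-3r\kappa}+2^{3r\kappa-h}\le2^{-h/4}+2^{-h/2}.$$

*Correlation.* Fix $y$ such that $M=M(y)$ has rank at least $h$. The indicator of $Mv=0$ is the average of $(-1)^{\sigma\cdot v}$ over the vectors $\sigma$ in the row space of $M$. Hence $\Pr[Mv=0]\le2^{-h}+2^{-h}$. If $Mv\ne0$, then $|\mathbb E_u(-1)^{u^{\mathsf T}Mv}|\le2^{-h}$. Altogether, the absolute correlation is at most
$$2^{-h/4}+2^{-h/2}+3\cdot2^{-h}\le2^{-h/5}\le2^{-n/180}.\qquad∎$$

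### 5.2 Cell-probe model

A *$t$-probe algorithm* receives $x_1,\dots,x_q$, adaptively reads at most $t$ cells of a table, and outputs a bit. It may be randomized, and its computation is unrestricted. We call $z$ *easy* for the algorithm if some table makes it predict $C_z$, in the sense of Section 3.

The next lemma combines cell sampling [18,16,10] with the argument behind the Johnson bound for codes.

**Lemma 3.** *Fix a $t$-probe algorithm for tables with $s\le2^J$ cells of $J$ bits. Suppose that $qn\le G$, and let $k\ge1$ be an integer with*
$$t\le k\le s\qquad\text{and}\qquad t\log(es/k)\le qn/1000 .$$
*Then a uniform $z\in\mathcal Z$ is easy with probability at most $2^{-GL+2kJ+O(G\log L)}$.*

*Proof.* Put $\gamma=2^{-qn/1000}$ and $F_z(x_1,\dots,x_q)=\prod_i(-1)^{C_z(x_i)}$. If $z$ and $z'$ are not close, Theorem 3 gives
$$|\langle F_z,F_{z'}\rangle|\le2^{-qn/180}\le\gamma^4/2.$$

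We first show that any function $H$ with values in $[-1,1]$ satisfies $\langle H,F_z\rangle\ge\gamma^2$ for at most $2^{O(G)}$ wirings $z$. Among these wirings, take a maximal set $z_1,\dots,z_m$ in which no two are close. By the Cauchy–Schwarz inequality,
$$m^2\gamma^4\le\Big\langle H,\sum_iF_{z_i}\Big\rangle^2\le m+m^2\gamma^4/2.$$
So $m\le2\gamma^{-4}$. Every wiring in question is close to some $z_i$, and there are thus at most $2\gamma^{-4}2^G=2^{O(G)}$ of them.

Next, consider a deterministic algorithm. We may assume that it always reads exactly $t$ distinct cells. Suppose that, for some table, its output $A$, written as $\pm1$, satisfies $\langle A,F_z\rangle\ge\gamma$.

Choose a uniform set $K$ of $k$ cells. Let $H_K$ equal $A$ on the inputs for which all probes lie in $K$, and zero elsewhere. Every input is retained with the same probability
$$\rho=\binom kt\Big/\binom st\ge\Big(\frac k{es}\Big)^t\ge\gamma .$$
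Therefore $\mathbb E_K\langle H_K,F_z\rangle=\rho\langle A,F_z\rangle\ge\gamma^2$, and some $K$ attains at least this value.

The function $H_K$ is determined by $K$ and the contents of its cells: run the algorithm and return zero as soon as it probes outside $K$. Over all tables, there are at most $s^k2^{kJ}\le2^{2kJ}$ such functions. Hence at most $2^{2kJ+O(G)}$ wirings admit a table with correlation at least $\gamma$.

Finally, let $z$ be easy for the randomized algorithm. With a suitable table, the expected correlation is at least $2\gamma$. With probability at least $\gamma$ over the random choices, the resulting deterministic algorithm thus has correlation at least $\gamma$. By averaging, at most $\gamma^{-1}2^{2kJ+O(G)}=2^{2kJ+O(G)}$ wirings are easy. Dividing by $|\mathcal Z|$ proves the lemma. ∎

### 5.3 Lower bounds for hosts

In this section, $p\ge1$ is a constant integer and $c$ is a sufficiently large constant depending on $\alpha$ and $p$. We call integers $\Delta,J,S,q$ *admissible* if
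$$c\,\frac{G\log L}{L}\le\Delta\le G,\qquad I\le J\le\frac GL,\qquad GL\le S\le w2^w,\qquad1\le q\le\frac GI.$$
For such parameters, we use
$$\Phi=\min\left(\frac{\Delta L}{J},\ \frac{qI}{\log\big(2S/(\Delta L)\big)}\right).$$
The second term is always $\Omega(qI/w)$.

**Theorem 4.** *Let $z_1,\dots,z_p\in\mathcal Z$ be independent and uniform. With probability at least $1-2^{-G}$, the following holds for all admissible parameters. A host with at most $pG-\Delta$ gates, $J$ pins and $S$ bits of memory that predicts each of $C_{z_1},\dots,C_{z_p}$ in $T$ steps has $T=\Omega(\Phi)$.*

*Proof.* Fix the parameters, and divide the initial memory into $s=\lceil S/J\rceil\le2^w\le2^J$ cells of $J$ bits. Put
$$k=\left\lfloor\frac{\Delta L}{8pJ}\right\rfloor,\qquad t=\min\left(k,\left\lfloor\frac{qn}{1000\log(es/k)}\right\rfloor\right).$$
Then $1\le k\le s$ and $s/k=O(S/(\Delta L))$. Hence $t+1=\Omega(\Phi)$.

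For a fixed configuration and a fixed index $i\in[p]$, we define a cell-probe algorithm whose table is the initial memory. It simulates the host, evaluates the circuits by itself, and keeps a private record of the input and of all writes.

Fetching and executing one instruction reads $O(1)$ words and at most one contiguous block of $O(J)$ bits. This takes at most $c_0$ probes, for a constant integer $c_0$. We stop the simulation with an arbitrary answer if it would exceed $t$ probes. Since the program is part of the table, the algorithm depends only on the configuration and on $i$.

If a host with this configuration predicts all $p$ circuits and $c_0T\le t$, then each $z_i$ is easy for the $i$-th algorithm. These $p$ events are independent. By Lemma 3, they all occur with probability at most
$$2^{-pGL+\Delta L/4+O(G\log L)}. \tag{3}$$

By Lemma 1 and $JL\le G$, the number of configurations is at most
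$$2^{(pG-\Delta+J)(L+O(1))}\le2^{pGL-\Delta L+O(G)}. \tag{4}$$
The product of (3) and (4) is at most $2^{-\Delta L/2}$ when $c$ is large enough.

There are $2^{O(G)}$ choices of the parameters, including $w$, and $\Delta L\ge cG\log L$ for each of them. By a union bound, with probability at least $1-2^{-G}$ every such host has $c_0T\ge t+1$. ∎

The same argument applies to a cache, and to a configuration that is independent of the circuit.

**Theorem 5.** *Let $z\in\mathcal Z$ be uniform. Each of the following holds for all admissible parameters with probability at least $1-2^{-G}$.*

1. *An algorithm in the I/O model with blocks of $J$ bits, $S$ bits of memory and a state of at most $(G-\Delta)L$ bits needs $\Omega(\Phi)$ transfers to predict $C_z$.*
2. *Fix, before choosing $z$, a configuration with at most $J$ pins and any number of gates. A host with this configuration and $S$ bits of memory needs $\Omega(\Phi)$ steps to predict $C_z$, where $\Phi$ is taken with $\Delta=G$.*

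*Proof.* Follow the proof of Theorem 4 with $p=1$. In the first case, each initial state defines a cell-probe algorithm with at most one probe per transfer. There are at most $2^{(G-\Delta)L+1}$ states, and this count replaces (4). In the second case there is only one configuration, so (3) alone suffices. ∎

The second part covers the deterministically generated configurations of [7], with the circuit to be evaluated given as data. For $G\le I^2/(wL)$, it shows that the time in Theorem 1 is optimal for circuits of size $G$ and depth $O(L)$, however many gates the configuration has.

### 5.4 Consequences

Fix a circuit $C=C_z$ that satisfies Theorem 4 with $p=1$ and the first part of Theorem 5. Let $\varepsilon\in(0,1)$ be a constant.

**Corollary 1 (Missing gates).** *Let $G\le I^2/(wL)$. There is a constant $c'$ such that, whenever*
$$c'I\log I\le G'\le G-c\,G\log L/L,$$
*the optimal time to evaluate $C$ on one input with $G'$ gates and $2I$ pins is $\Theta((G-G')L/I)$.*

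*Proof.* Put $\Delta=G-G'$. Since $\Delta L/I\le I/w$, Theorem 4 gives the lower bound. For $\Delta\ge G/2$, Theorem 1 gives the upper bound.

Let $\Delta<G/2$. Split the outer sum of (1) into
$$D'=\left\lceil\frac{3\Delta}{2(r+1)N}\right\rceil<D$$
values of $a$ and the remaining $D-D'$ values. We use the gate count from the proof of Theorem 3.

The second part has a synchronous circuit with at most $G-(r+1)ND'\le G-3\Delta/2$ gates. It fits on the chip together with the configuration of Theorem 1.

The first part has a synchronous circuit of depth $O(L)$ and size $O(rND'+rNL^4)=O(\Delta+G/L)=O(\Delta)$. Theorem 1 evaluates it in $O(\Delta L/I+L^3)=O(\Delta L/I)$ steps. The processor then takes the XOR of the two results. ∎

**Corollary 2 (Sharing).** *Let $p\ge1$ be constant and $q=\lceil L\rceil$. There are $p$ circuits, for each of which Problem 1 takes $O(L)$ steps with $G$ gates and $I$ pins, with the following property. Any host that serves all of them with $(p-\varepsilon)G$ gates and $O(I)$ pins is slower on one of them by a factor of $\Omega(\min(G/I,I/w))$.*

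*Proof.* Theorem 4 with $\Delta=\lfloor\varepsilon G\rfloor$ gives $T=\Omega(\min(GL/I,LI/w))$. ∎

For $G\ge I^2$, the same calculation gives a slowdown of $\Omega(I/w)$ for every batch size $L\le q\le GL/I^2$. The slowdown thus persists on batches long enough to fill the pipeline.

**Corollary 3 (Cache size).** *With blocks of $\Theta(I)$ bits, a state of $(1+o(1))GL$ bits suffices to simulate any PCRAM with $G$ gates and $I$ pins using $O(1)$ transfers per step. With $(1-\varepsilon)GL$ bits, some program for the configuration $C$ requires $\Omega(\min(G/I,I/w))$ transfers per step.*

*Proof.* The first claim is Theorem 2. For the second, take the program that solves Problem 1 with $q=\lceil L\rceil$ in $O(L)$ steps, and apply Theorem 5 with $\Delta=\lfloor\varepsilon G\rfloor$ and $J=\Theta(I)$. ∎

**Corollary 4 (Size hierarchy).** *Every general circuit with at most $G-\lceil cG\log L/L\rceil$ gates agrees with $C$ on less than a $\frac12+2^{-n/1000}$ fraction of the inputs.*

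*Proof.* Otherwise, a host with that circuit and no delay would predict $C$ in $O(1)$ steps for $q=1$. This contradicts Theorem 4, since $\Phi$ tends to infinity for $J=I$. ∎

## 6 Open Problems

Our hard circuit is chosen at random. Removing the randomness would require a circuit lower bound far beyond those known to us.

**Observation 1.** *Let $G=I^2$ and $w=\lceil2L\rceil$, and let $\beta\in(0,1]$ be constant. Suppose that a deterministic polynomial-time generator produces, for all large $I$, a circuit with $n$ inputs and one output that no host with $G/2$ gates and $I$ pins evaluates in $I^\beta$ steps. Then some language in $\mathsf P$ has no circuits of depth $O(\log n)$ and size $n^{1+\beta/2}$.*

*Proof.* The generated circuits define a language in $\mathsf P$. Circuits of the stated size and depth could be made synchronous with $O(n^{1+\beta/2}\log n)$ gates. Theorem 1 would evaluate them in $O(n^{\beta/2}\log^2n)$ steps, contrary to the assumption. ∎

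This observation concerns hosts with unlimited preprocessing, so it leaves room for the first of the following problems.

**Open problem 1 (Deterministic generators).** *Can halving the number of gates cause an unbounded slowdown when both configurations and all preprocessing must be computed in deterministic polynomial time?*

**Open problem 2 (Pins).** *Can halving the number of pins cause a polynomial slowdown when the number of gates stays the same and is polynomial in $I$?*

**Open problem 3 (Large circuits).** *Does Corollary 1 remain true for $G=I^3$ and $w=\Theta(\log G)$?*

## Appendix A: The Small-Bias Generator

We use two known facts. If $h$ is a power of three, then $X^{2h}+X^h+1$ is irreducible over $\mathbb F_2$ [12, Chapter 1]. Two $\ell$-bit integers can be multiplied by a circuit of size $O(\ell\log\ell\log\log\ell)$ and depth $O(\log\ell)$, constructible in polynomial time ([17]; see [20, Chapter 3]).

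*Proof of Lemma 2.* Let $\mathbb F=\mathbb F_2[X]/(X^{2h}+X^h+1)$, and read the seed as a pair $(\xi,\eta)\in\mathbb F^2$. Let $m\le h^\nu$ for a constant positive integer $\nu$. Choose a set $E$ of $\lceil m/(2h)\rceil$ integers below $2^h$, each with exactly $\nu$ ones in binary. This is possible for large $h$, since there are $\binom h\nu$ such integers. The generator outputs the first $m$ bits of the sequence $(\xi^e\eta)_{e\in E}$.

*Bias.* Every $\mathbb F_2$-linear functional on $\mathbb F$ has the form $\zeta\mapsto\operatorname{Tr}(\lambda\zeta)$. A nonempty parity of output bits therefore equals $\operatorname{Tr}(P(\xi)\eta)$, where $P$ is a nonzero polynomial over $\mathbb F$ of degree less than $2^h$. This bit is uniform over the choice of $\eta$ unless $P(\xi)=0$. The latter has probability at most $2^h/2^{2h}=2^{-h}$.

*Circuit.* In $\mathbb F$ we have $X^{3h}=1$ and $X^{2h+j}=X^{h+j}+X^j$. A polynomial of degree less than $4h$ can thus be reduced with $O(h)$ gates in constant depth. The map $\xi\mapsto\xi^{2^i}$ sends $X^j$ to $X^{2^ij\bmod 3h}$. As $3h$ is odd, it only rearranges the coefficients before one such reduction.

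To multiply two field elements, pad each coefficient to $\lceil\log(2h+1)\rceil$ bits, multiply the resulting integers, read off the parities of the coefficients and reduce. This takes $O(h\log^3h)$ gates and depth $O(\log h)$. Constants are obtained from an input bit and its negation.

Each $\xi^e\eta$ is the product of $\eta$ and $\nu$ elements of the form $\xi^{2^i}$, so it has a circuit of the same asymptotic size and depth. Making these circuits synchronous with a common depth costs a further factor $O(\log h)$. The total size is $O(|E|\,h\log^4h)=O((m+h)\log^4h)$. ∎
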